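# How Much Momentum Does a Game Need? A Rational Function-Based Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim, Gidel, Kyrillidis and Pedregosa (2024) tuned the momentum extragradient method (MEG) for three families of Jacobian spectra, among them crosses whose vertical arm bisects the horizontal one. We determine all spectra on which MEG is an optimal first-order method, and show that moving the vertical arm can make acceleration impossible for every choice of its hyperparameters. We then remove the restriction on the shape while keeping the hyperparameters constant. An explicit six-step momentum method is within a factor 2 of the optimal asymptotic complexity on every cross. A factor $1+\varepsilon$ is reached with $O(\log^2(1/\varepsilon))$ steps of memory, uniformly in the shape and conditioning of the cross, and this order is sharp. On an arbitrary connected spectrum, memory polylogarithmic in the optimal complexity suffices, and logarithmic memory can be necessary.

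## 1 Introduction

Adversarial training and other multi-agent learning problems lead to differentiable games. The Jacobian of a game has complex eigenvalues, and the speed of a first-order method depends on the shape of the set that contains them (Azizian et al., 2020).

Kim et al. (2024) found three shapes suited to MEG: two real intervals, two conjugate vertical segments, and the cross
$$K_\times=[\mu,L]\cup[a-ic,\,a+ic],\qquad 0<\mu<a<L,\quad c>0. \tag{1}$$
For the cross they obtain the accelerated rate $1-2\sqrt\tau/\sqrt{1+4c^2/L^2}+o(\sqrt\tau)$, where $\tau=\mu/L$. Their spectral model and their quadratic games allow any $a$, but their hyperparameters are derived for the *centred* cross $a=(\mu+L)/2$.

This restriction matters. For $a=c=L/4$, we show that no tuning of MEG has a rate below $1-8\tau$. We therefore ask how many momentum terms a method with constant hyperparameters needs in order to be nearly optimal on a given spectrum. Our contributions are the following.

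- **The spectra on which MEG is optimal.** After their holes are filled, they are exactly the preimages of ellipses under $\lambda\mapsto\lambda(1-\gamma\lambda)$ (Theorem 1). The three modes of Kim et al. arise when the ellipse is a real segment.
- **Near-optimal rates on every cross.** Six steps of memory give a factor 2, and $O(\log^2(1/\varepsilon))$ steps give a factor $1+\varepsilon$, with absolute constants (Theorem 2). We prove a matching lower bound on the memory. We also show that on an off-centre cross no method with constant or cyclic hyperparameters is exactly optimal (Theorem 3).
- **Near-optimal rates on every connected spectrum.** If the optimal time constant is $T^\star$, then $O(\varepsilon^{-1}\log^3(T^\star/\varepsilon))$ steps give a factor $1+\varepsilon$. No convexity or boundary regularity is assumed. Some convex spectra require $\Omega(\log T^\star)$ steps (Theorem 4).

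## 2 Problem Setup and Related Work

We seek a zero $w^\star$ of the game vector field $v:\mathbb R^d\to\mathbb R^d$. Until Section 6, $v(w)=A(w-w^\star)$ with $\mathrm{Sp}(A)\subset K$ for a known compact set $K$.

**Notation.** $\mathbb D$ is the open unit disc, $\mathbb H$ is the open right half-plane, and $\operatorname{rad}$ denotes spectral radius. The degree of a rational function is the larger of the degrees of its numerator and denominator in lowest terms. We write $\Omega$ for the component of $\widehat{\mathbb C}\setminus K$ containing $\infty$, and $\widehat K=\mathbb C\setminus\Omega$. The set $K$ is *admissible* if it is symmetric about the real axis, has positive capacity, and $0\in\Omega$. Then $g$ denotes the Green's function of $\Omega$ with pole at $\infty$.

After $t$ evaluations of $v$, a first-order method with coefficients chosen in advance satisfies $w_t-w^\star=P_t(A)(w_0-w^\star)$, where $\deg P_t\le t$ and $P_t(0)=1$. The Bernstein–Walsh inequality (Ransford, 1995, Theorem 5.5.7) gives
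$$\max_{\lambda\in K}|P_t(\lambda)|\ge(\rho^\star)^t,\qquad \rho^\star:=e^{-g(0)}. \tag{2}$$

We compare rates $\rho<1$ through their *time constants*
$$T=\frac{1+\rho}{1-\rho},\qquad T^\star=\frac{1+\rho^\star}{1-\rho^\star}.$$
Since $\rho\le e^{-2/T}$, asymptotically $(T/2)\log(1/\delta)$ evaluations suffice for accuracy $\delta$. For $K=[\mu,L]$ one has $T^\star=\sqrt{L/\mu}$.

If $K$ is admissible and connected, there is a unique conformal map
$$\psi:\mathbb D\to\Omega,\qquad \psi(0)=\infty,\quad \psi(\rho^\star)=0. \tag{3}$$
It satisfies $g(\psi(z))=-\log|z|$, and by uniqueness it commutes with conjugation.

### 2.1 Related Work

**Optimal rates.** The role of $\rho^\star$ is classical (Eiermann et al., 1985; Driscoll et al., 1998). Azizian et al. (2020) brought spectral shapes to games. Shugart and Altschuler (2025) and Vasin and Gasnikov (2026) use Green's functions of half-discs and lenses to obtain lower bounds, including for adaptive methods.

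The rate $\rho^\star$ is attained asymptotically by methods with an infinite schedule of parameters, such as Richardson iteration at Leja points (Reichel, 1991). Like Kim et al., we study methods with a few constant hyperparameters.

**Constant hyperparameters.** The correspondence between multi-step methods and rational functions is due to Niethammer and Varga (1983), Parsons (1987) and Gutknecht (1989). The idea of approximating $\psi$ also belongs to that literature. Ugrinovskii et al. (2023) and Wu et al. (2024) develop a control-theoretic version for real spectra.

Eiermann et al. (1989) combine a polynomial transformation with a two-step method, in particular for symmetric crosses. Goujaud et al. (2022) relate the optimality of cyclical step sizes on real spectra to polynomial preimages of an interval. To our knowledge, the memory bounds in Theorems 2–4, including their uniformity in the conditioning, are new.

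**Rational approximation.** Root-exponential convergence at a branch point goes back to Newman (1964), and Gopal and Trefethen (2019) exploit it for conformal maps. Our approximants must also omit $K$ exactly, and their loss must stay small as $K$ approaches the origin. Lemma 5 uses geometrically interlaced zeros and poles, as in the filters of Oustaloup et al. (2000).

## 3 Momentum Methods via Rational Functions

**Definition 1 (Stationary method).** A stationary method stores finitely many vectors and repeats a fixed update, made of real linear combinations and $N$ evaluations of $v$. On affine fields its error state is multiplied by $G(A)$, where $G$ is a real matrix polynomial of degree at most $N$. We require $1\in\mathrm{Sp}(G(0))$, which expresses that every point is an equilibrium when $v\equiv0$. Its rate per evaluation is
$$\rho=\max_{\lambda\in K}\operatorname{rad}(G(\lambda))^{1/N}.$$

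This is the asymptotic rate in the worst case over $A$ and the initial state. Cyclic hyperparameters are covered by treating one cycle as one iteration.

**Lemma 1.** *Let $K$ be admissible. Every stationary method has $\rho\ge\rho^\star$. If $\rho=\rho^\star$, then $\operatorname{rad}(G(\lambda))=\rho^Ne^{Ng(\lambda)}$ for all finite $\lambda\in\Omega$.*

All proofs are in the appendices.

### 3.1 The Spectra on Which Momentum Extragradient Is Optimal

MEG is the iteration
$$w_{t+1}=w_t-h\,v\big(w_t-\gamma v(w_t)\big)+m(w_t-w_{t-1}).$$
We allow hyperparameters of either sign, and $N=2$ when $\gamma\ne0$. Put $q_\gamma(\lambda)=\lambda(1-\gamma\lambda)$. For real $\ell$ and $\alpha,\beta\ge0$, not both zero, let
$$E(\ell,\alpha,\beta)=\{\ell+\alpha x+i\beta y:\ x,y\in\mathbb R,\ x^2+y^2\le1\}.$$

**Theorem 1 (Optimality of MEG).** *Let $K$ be admissible and $\gamma\neq0$. MEG attains $\rho^\star$ for some $h,m$ if and only if $\widehat K=q_\gamma^{-1}(E(\ell,\alpha,\beta))$ for some ellipse with $|\ell|>\alpha$. In that case, with $D=\sqrt{\ell^2-\alpha^2+\beta^2}$, optimal hyperparameters and the rate are*
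$$h=\frac{2\operatorname{sign}\ell}{|\ell|+D},\qquad m=\frac{|\ell|-D}{|\ell|+D},\qquad \rho^\star=\Big(\frac{\alpha+\beta}{|\ell|+D}\Big)^{1/2}.$$

Sufficiency is the classical tuning for an ellipse, composed with $q_\gamma$. Necessity completes the answer to the title question of Kim et al.

**Remark 1.** A preimage under $q_\gamma$ is symmetric about the point $1/(2\gamma)$. Conversely, the symmetric members of the three families of Kim et al. are preimages of real segments. Thus MEG is optimal on two real intervals exactly when their lengths agree, on a cross exactly when it is centred, and on every shifted imaginary spectrum.

### 3.2 Multi-Step Momentum

For other shapes we use the *$k$-step momentum method*
$$w_{t+1}=w_t-\sum_{j=0}^{k-1}h_j\,v(w_{t-j})+\sum_{j=1}^{k-1}m_j\,(w_{t+1-j}-w_{t-j}). \tag{4}$$
The coefficients are real constants, and terms containing a negative index are dropped. Each iteration needs one new evaluation of $v$, so $N=1$. Define
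$$\mathsf h(x)=\sum_{j=0}^{k-1}h_jx^j,\qquad \mathsf m(x)=1-\sum_{j=1}^{k-1}m_jx^j,\qquad \mathcal R(x)=-\frac{(1-x)\,\mathsf m(x)}{x\,\mathsf h(x)}. \tag{5}$$
We call $\mathcal R$ the *symbol* of the method. We use the classical correspondence in the following form.

**Lemma 2.** *Let $K$ be admissible, $T>1$ and $\rho=(T-1)/(T+1)$. A $k$-step method with time constant at most $T$ exists if and only if there are a real rational function $R$ of degree at most $k$ and points $0<s_0<s_1$ such that*
$$R(\mathbb H)\cap K=\emptyset,\qquad R(s_0)=0,\qquad R(s_1)=\infty,\qquad s_1/s_0=T.$$
*Given $R$, the hyperparameters are read off from (5) by writing $\mathcal R(x)=R\big(s_1\frac{1-\rho x}{1+\rho x}\big)$ in lowest terms.*

A long memory could in principle cause a large transient. The next bound excludes this, with a constant independent of $k$ and of the shape.

**Proposition 1.** *Let $K$ be admissible and connected. If (4) has rate at most $\rho<1$, then for all $t\ge0$,*
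$$\max_{\lambda\in K}|P_t(\lambda)|\le 66\,\frac{\rho}{\rho^\star}\,(t+1)^2\rho^t .$$

For normal $A$ this bounds $\|w_t-w^\star\|/\|w_0-w^\star\|$. For $A=Z\Lambda Z^{-1}$ with $\Lambda$ diagonal, one multiplies by $\|Z\|\|Z^{-1}\|$.

## 4 Near-Optimal Parameters and Convergence Rates

**Case 1: arbitrary crosses.** For real $\lambda$ let $r_\lambda=\sqrt{(\lambda-a)^2+c^2}$, the distance from $\lambda$ to the top of the cross. Set
$$p_\mu=\sqrt{\frac{r_\mu-c}{r_\mu+c}},\quad p_0=\sqrt{\frac{r_0-c}{r_0+c}},\quad p_L=\sqrt{\frac{r_L+c}{r_L-c}},\quad b=\sqrt{\frac{p_\mu}{p_L}},\quad \nu=\sqrt{p_\mu p_L}.$$
Then $0<p_\mu<p_0<1<p_L$ and $0<b<1$. Define
$$J(p)=a+\frac{2cp}{p^2-1},\qquad M(s)=\frac{bs^3+s^2+bs+b^2}{b^2s^3+bs^2+s+b}. \tag{6}$$

**Theorem 2 (Every cross).** *The optimal time constant of the cross (1) is*
$$T^\star=\sqrt{\frac{r_0+r_L}{r_0-r_\mu}} .$$

1. *The equations $\nu M(s_0)=p_0$ and $\nu M(s_1)=1$ have unique positive solutions. With $R(s)=J(\nu M(s))$, Lemma 2 gives a six-step method with*
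$$T\le\frac{2}{1+b^2}\,T^\star\le 2T^\star.$$
2. *There is an absolute constant $C$ such that, for every cross and every $\varepsilon\in(0,\frac12]$, some $k$-step method with $k\le C\log^2(1/\varepsilon)$ has $T\le(1+\varepsilon)T^\star$.*

For a centred cross, $T^\star$ corresponds to the rate of Kim et al. The next theorem shows that the memory in part 2 has the right order, and that the loss $\varepsilon$ is unavoidable off the centre.

**Theorem 3 (Lower bounds on a cross).** *Fix a cross $K_\times$.*

1. *There is $c_\times>0$, depending only on the cross, such that every convergent $k$-step method has*
$$T\ge\big(1+c_\times e^{-102\sqrt k}\big)T^\star .$$
*Hence the least $k$ that gives $T\le(1+\varepsilon)T^\star$ is $\Theta(\log^2(1/\varepsilon))$ as $\varepsilon\to0$.*
2. *Some stationary method, with any finite memory and any number of evaluations per iteration, attains $\rho^\star$ if and only if $a=(\mu+L)/2$.*

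**Case 2: arbitrary connected spectra.** Here we have no formula for $\psi$. However, the rate depends mainly on how well $\psi$ is matched near the path from $\infty$ to the origin, and this keeps the degree small.

**Theorem 4 (Every connected spectrum).**

1. *There is an absolute constant $C$ such that, for every admissible connected $K$ and every $\varepsilon\in(0,\frac12]$, some $k$-step method has*
$$T\le(1+\varepsilon)T^\star,\qquad k\le \frac C\varepsilon\log^3\frac{T^\star}{\varepsilon}.$$
2. *Let $0<\mu<L$, and let $K$ be the lens $\{\lambda:|\arg\frac{\lambda-\mu}{L-\lambda}|\le\frac\pi4\}\cup\{\mu,L\}$. Then $T^\star=(L/\mu)^{2/3}$, while every convergent $k$-step method has $T\ge e^{-4k}L/\mu$. In particular, $T\le2T^\star$ requires $k\ge\frac18\log(T^\star/4)$.*

## 5 Comparison with Other Methods

The gradient method (GD), its momentum version (GDM) and extragradient (EG) are MEG with $\gamma=0$, $m=0$, or both. One bound therefore covers all four.

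**Proposition 2.** *On a cross with $a<L/2$, every choice of real $h,\gamma,m$ gives*
$$\rho\ge1-\frac{\mu(L-\mu)}{c(L-2a)}.$$

For example, take $a=c=L/4$ and let $\tau=\mu/L\to0$. Theorem 2 gives $(T^\star)^2\sim(1+\sqrt5)/(2\tau)$, and the methods compare as follows.

| Method | Time constant |
|---|---|
| GD, GDM, EG or MEG, with any tuning | at least $1/(4\tau)-1$ |
| Six-step momentum | at most $2T^\star\approx2.544/\sqrt\tau$ |
| $O(\log^2(1/\varepsilon))$-step momentum | at most $(1+\varepsilon)T^\star$ |
| Lower bound (2) | $T^\star\approx1.272/\sqrt\tau$ |

On a centred cross, MEG remains preferable. It is exactly optimal there, whereas by Theorem 3 no method of the form (4) is.

## 6 Local Convergence for Non-affine Vector Fields

Since the hyperparameters are constant, Ostrowski's linearization argument (Ortega and Rheinboldt, 1970, §10.1) applies without restarts.

**Corollary 1.** *Let $v$ be continuously differentiable, with $v(w^\star)=0$ and $\mathrm{Sp}(\nabla v(w^\star))\subset K$. Suppose (4) has rate $\rho<1$ on $K$. For every $\eta>0$ and all $w_0$ sufficiently close to $w^\star$,*
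$$\|w_t-w^\star\|=O\big((\rho+\eta)^t\big)\|w_0-w^\star\|.$$

## 7 Conclusion

MEG is optimal precisely on quadratic preimages of ellipses, and it can fail to accelerate on an off-centre cross. Additional momentum terms restore near-optimality. A factor $1+\varepsilon$ takes $\Theta(\log^2(1/\varepsilon))$ of them on any cross, and for fixed $\varepsilon$ polylogarithmically many suffice on any connected spectrum.

We leave open the gap between $\log T^\star$ and $\log^3T^\star$ in Theorem 4, and the corresponding question for disconnected spectra. All results assume exact arithmetic and a known set $K$.

## A Missing Proofs in Section 3

We use the following classical facts (Duren, 1983, Chapters 2 and 6). Let $F$ be holomorphic and injective on $\mathbb D$, with $F(0)=0$ and $F'(0)=1$.

- **Koebe.** For $z\in\mathbb D$,
$$\frac{|z|}{(1+|z|)^2}\le|F(z)|\le\frac{|z|}{(1-|z|)^2},\qquad |F'(z)|\ge\frac{1-|z|}{(1+|z|)^3}.$$
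Moreover, $F(\mathbb D)$ contains the open disc about $F(z)$ of radius $\frac14(1-|z|^2)|F'(z)|$.
- **Littlewood.** If $\omega:\mathbb D\to\mathbb D$ is holomorphic with $\omega(0)=0$, the mean of $|F\circ\omega|$ on $|z|=r$ is at most $r/(1-r)$. Consequently the $j$-th Taylor coefficient of $F\circ\omega$ has modulus at most $ej$.

We also use a consequence of the Schwarz–Pick lemma. If $\phi:\mathbb H\to\mathbb H$ is holomorphic and real on $(0,\infty)$, then
$$s\phi'(s)\le\phi(s)\qquad(s>0). \tag{7}$$

### A.1 Proof of Lemma 1

The function $U=\log\operatorname{rad}G$ is subharmonic on $\mathbb C$ by Vesentini's theorem (Ransford, 1995, §6.4). Near $\infty$ we have $U\le N\log|\lambda|+O(1)$. Thus $U-Ng$ is bounded above there and extends subharmonically to $\Omega$.

Since $g>0$ and $\partial\Omega\subset K$, the upper limits of $U-Ng$ on $\partial\Omega$ are at most $N\log\rho$. The maximum principle gives $U-Ng\le N\log\rho$ on $\Omega$. As $U(0)\ge0$, we get $\rho\ge e^{-g(0)}$. If equality holds, the maximum is attained at the interior point $0$, so $U-Ng$ is constant. ∎

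### A.2 Proof of Theorem 1

The eigenvalues of $G(\lambda)$ are the roots of
$$\zeta^2-\big(1+m-hq_\gamma(\lambda)\big)\zeta+m=0.$$
A root of largest modulus satisfies $|\zeta|\ge\sqrt{|m|}$, and the sum of the roots is $\zeta+m/\zeta$. As $|\zeta|$ increases, this sum traces nested confocal ellipses. Hence, for $\theta>0$,
$$\operatorname{rad}G(\lambda)\le\theta\iff |m|\le\theta^2\ \text{ and }\ hq_\gamma(\lambda)\in E\Big(1+m,\ \theta+\frac m\theta,\ \theta-\frac m\theta\Big). \tag{8}$$

**Necessity.** Suppose MEG attains $\rho^\star$, and put $\theta=(\rho^\star)^2<1$. Then $h\ne0$. By Lemma 1, $\operatorname{rad}G>\theta$ on $\Omega$. By the maximum principle, $\operatorname{rad}G\le\theta$ on $\widehat K$. So $\widehat K=\{\operatorname{rad}G\le\theta\}$, which by (8) is the preimage of an ellipse $E(\ell,\alpha,\beta)$. The condition $0\notin\widehat K$ gives $|\ell|>\alpha$.

**Sufficiency.** Take the stated $h,m$ and $\theta=(\alpha+\beta)/(|\ell|+D)$. Then $|m|<1$ and $m=(\alpha^2-\beta^2)/(|\ell|+D)^2$, so
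$$|m|\le\theta^2,\qquad 1+m=h\ell,\qquad \theta+m/\theta=|h|\alpha,\qquad \theta-m/\theta=|h|\beta .$$
By (8), $\widehat K=\{\operatorname{rad}G\le\theta\}$.

Outside this set the two roots have different moduli, so $\frac12\log(\operatorname{rad}G/\theta)$ is harmonic there. It is positive, tends to $0$ on $\partial\Omega$, and equals $\log|\lambda|+O(1)$ at infinity. It is therefore $g$. At $\lambda=0$ the roots are $1$ and $m$, which gives $e^{-2g(0)}=\theta$. ∎

### A.3 Proof of Lemma 2

Put $\chi_\lambda(x)=(1-x)\mathsf m(x)+\lambda x\,\mathsf h(x)$. The characteristic polynomial of (4) is $\zeta^k\chi_\lambda(1/\zeta)$. So the rate is at most $\rho$ exactly when no $\chi_\lambda$ with $\lambda\in K$ vanishes in $|x|<1/\rho$.

Suppose this holds. Then $\chi_\lambda(1)\neq0$ gives $\mathsf h(1)\ne0$, so $\mathcal R(1)=0$. Also $\mathcal R(0)=\infty$. The identity $\chi_\lambda=-x\mathsf h\cdot(\mathcal R-\lambda)$ shows that $\mathcal R$ omits $K$ in $|x|<1/\rho$.

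Conversely, a real rational $\mathcal R$ of degree at most $k$ with $\mathcal R(0)=\infty$ and $\mathcal R(1)=0$ has the form (5) in lowest terms. The zeros of $\chi_\lambda$ are then exactly the finite solutions of $\mathcal R(x)=\lambda$.

Finally, $x\mapsto s_1\frac{1-\rho x}{1+\rho x}$ maps $|x|<1/\rho$ onto $\mathbb H$, sending $0$ to $s_1$ and $1$ to $s_1/T$. ∎

### A.4 Proof of Proposition 1

The image of $\mathbb D$ under $z\mapsto\mathcal R(z/\rho)$ is connected, omits $K$ and contains $\infty$, so it lies in $\Omega$. Hence
$$\mathcal R(z/\rho)=\psi(\omega(z)),\qquad \omega:\mathbb D\to\mathbb D\text{ holomorphic},\quad\omega(0)=0,\quad\omega(\rho)=\rho^\star. \tag{9}$$

Fix $\lambda\in K$. The function $S=\psi/(\psi-\lambda)$ is holomorphic and injective, with $S(0)=1$ and $S(\rho^\star)=0$. Koebe's lower bound gives $|S'(0)|\le4/\rho^\star$. Write $S(\omega(z))=1+\sum_{j\ge1}c_jz^j$. Littlewood's bound gives $|c_j|\le11j/\rho^\star$.

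Summing the recurrence (4) yields
$$\sum_{t\ge0}P_t(\lambda)x^t=\frac{\mathsf m(x)}{\chi_\lambda(x)}=\frac{S(\omega(\rho x))}{1-x}.$$
Since $S(\omega(\rho))=0$,
$$P_t(\lambda)=1+\sum_{j=1}^tc_j\rho^j=-\sum_{j>t}c_j\rho^j .$$

If $(t+1)(1-\rho)\ge\frac12$, the claim follows from the last expression and
$$\sum_{j>t}j\rho^{j-1}=\rho^t\Big(\frac t{1-\rho}+\frac1{(1-\rho)^2}\Big)\le6(t+1)^2\rho^t.$$
Otherwise $\rho^t\ge\frac12$, and the finite sum gives $|P_t(\lambda)|\le6(\rho/\rho^\star)(t+1)^2\le12(\rho/\rho^\star)(t+1)^2\rho^t$. ∎

## B Missing Proofs in Section 4

### B.1 Proof of Theorem 2

Let $Q=\{s:0<\arg s<\pi/2\}$ and $\mathbb H_b=\mathbb H\setminus\big((0,b]\cup[1/b,\infty)\big)$. With the principal square root, define
$$y(s)=\sqrt{\frac{b^2+s^2}{1+b^2s^2}} .$$
This is a composition of squaring, a real Möbius map of positive determinant, and the square root. It maps $\mathbb H$ conformally onto $\mathbb H_b$, maps $Q$ onto $Q$, and increases from $b$ to $1/b$ on $(0,\infty)$.

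The conformal map of the cross is a rational function of $y$. We will replace $y$ by a rational function that also preserves $Q$, which forces the resulting symbol to omit the cross.

**Lemma 3.** *The function $\Psi(s)=J(\nu y(s))$ maps $\mathbb H$ conformally onto $\widehat{\mathbb C}\setminus K_\times$. The points $\sigma_0=\Psi^{-1}(0)$ and $\sigma_1=\Psi^{-1}(\infty)$ are positive, and*
$$T^\star=\sigma_1/\sigma_0=\sqrt{(r_0+r_L)/(r_0-r_\mu)}.$$

*Proof.* The map $J$ has degree two and satisfies $J(p)=J(-1/p)$. It sends the extended imaginary axis onto $[a-ic,a+ic]$. It therefore maps $\mathbb H$ conformally onto the complement of this segment.

On the positive axis, $J$ decreases from $a$ to $-\infty$ on $(0,1)$ and from $+\infty$ to $a$ on $(1,\infty)$. Substitution gives $J(p_\mu)=\mu$, $J(p_0)=0$ and $J(p_L)=L$. Since $\nu b=p_\mu$ and $\nu/b=p_L$, the two slits of $\nu\mathbb H_b$ correspond to the two horizontal arms. This proves the first claim.

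If $p=\nu y(s)$, then $s^2=b^{-2}(p^2-p_\mu^2)/(p_L^2-p^2)$. Taking $p=1$ and $p=p_0$ gives
$$\frac{\sigma_1^2}{\sigma_0^2}=\frac{1-p_\mu^2}{p_L^2-1}\cdot\frac{p_L^2-p_0^2}{p_0^2-p_\mu^2}=\frac{r_L-c}{r_\mu+c}\cdot\frac{(r_0+r_L)(r_\mu+c)}{(r_L-c)(r_0-r_\mu)} .$$
Finally, $\psi(z)=\Psi\big(\sigma_1\frac{1-z}{1+z}\big)$ is the map (3), so $T^\star=\sigma_1/\sigma_0$. ∎

**Lemma 4.** *The function $M$ in (6) maps $Q$ into $Q$, and $|\arg y-\arg M|\le\arctan2$ on $Q$.*

*Proof.* A cubic $a_3s^3+a_2s^2+a_1s+a_0$ with positive coefficients and $a_2a_1>a_3a_0$ has all its zeros in the open left half-plane. For both cubics in $M$ this condition reads $b>b^3$. So $M$ has no zeros or poles in $\overline{\mathbb H}\cup\{\infty\}$.

At $s=it$ with $t>0$, the numerator times the conjugate of the denominator equals
$$b^3(1-t^2)^2(1+t^2)+i\,(1-b^2)^2t^3 .$$
Also $M>0$ on $[0,\infty]$. The minimum principle for the real and imaginary parts of $M$ now gives $M(Q)\subset Q$.

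The same formula gives
$$\cot\arg M(it)=\frac{b^3}{(1-b^2)^2}\Big(t-\frac1t\Big)^2\Big(t+\frac1t\Big).$$
This increases with $|\log t|$ and equals $1+b^2\in(1,2)$ at $t=b$ and $t=1/b$. There are two cases.

- If $t\notin[b,1/b]$, then $\arg y(it)=0$ and $0\le\arg M(it)\le\pi/4$.
- If $t\in(b,1/b)$, then $\arg y(it)=\pi/2$ and $0\le\pi/2-\arg M(it)\le\arctan2$.

On the positive axis both arguments vanish. So the bounded harmonic function $\arg y-\arg M$ satisfies the claimed bound at all but finitely many boundary points of $Q$. The extended maximum principle gives it throughout $Q$. ∎

**Lemma 5.** *For $\varepsilon\in(0,\frac12]$ there is a real rational function $f$ of degree $O(\log^2(1/\varepsilon))$, whose zeros and poles are negative, such that $H(x)=f(x^2)$ has the following properties.*

- *$H(1)=1$ and $1-\varepsilon\le H'(1)\le1$.*
- *If $x\ne0$ and $|\arg x|\le3\pi/8$, then $\arg H(x)$ lies between $0$ and $\arg x$.*

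*Proof.* Let $\eta=\varepsilon/3$. For $\delta\in(0,1]$, to be chosen, put
$$I_j=\Big[j\delta,\ \big(j+\tfrac{1-\eta}2\big)\delta\Big],\qquad B(\xi)=\sum_{j\in\mathbb Z}\int_{I_j}\operatorname{sech}^2(\xi-t)\,dt .$$
The function $B$ is holomorphic and $\delta$-periodic in $|\Im\xi|<\pi/2$, with mean value $1-\eta$.

Since $|\cosh(u+i\vartheta)|\ge\cosh u\cos\vartheta$, we have $|B|\le C_0:=2/\cos^2(7\pi/16)$ on $|\Im\xi|\le7\pi/16$. Shifting the integrals for the Fourier coefficients to the edges of this strip gives
$$|B(\xi)-(1-\eta)|\le2C_0\sum_{l\ge1}e^{-\pi^2l/(8\delta)}\qquad(|\Im\xi|\le3\pi/8).$$
Choose $\delta$ with $1/\delta=O(\log(1/\eta))$ so that the right side is at most $\eta$. Then $1-2\eta\le\Re B\le1$ in the smaller strip.

Let $n=\lceil\log(4/\eta)/(2\delta)\rceil$ and define
$$\log H(e^\xi)=\sum_{j=-n}^{n-1}\int_{I_j}\big(\tanh(\xi-t)+\tanh t\big)\,dt .$$
An interval $[t_1,t_2]$ contributes to $H(x)$ the factor $(x^2+e^{2t_1})/(x^2+e^{2t_2})$, times a positive constant. So $H(x)=f(x^2)$ with $\deg f=2n=O(\log^2(1/\varepsilon))$, and $H(1)=1$.

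The omitted intervals lie in $|t|\ge n\delta$. Hence
$$1\ge B(0)\ge H'(1)\ge B(0)-4e^{-2n\delta}\ge1-3\eta .$$

For $0\le\vartheta\le3\pi/8$ we have $\Im\tanh(u+i\vartheta)=\sin2\vartheta/(\cosh2u+\cos2\vartheta)\ge0$. Restoring the omitted intervals can therefore only increase the argument:
$$0\le\arg H(e^{u+i\vartheta})\le\sum_{j\in\mathbb Z}\int_{I_j}\Im\tanh(u+i\vartheta-t)\,dt=\int_0^\vartheta\Re B(u+i\vartheta')\,d\vartheta'\le\vartheta .$$
Negative $\vartheta$ follows by conjugation. ∎

**Construction.** For part 1 take $f\equiv H\equiv1$. For part 2 take $f$ and $H$ from Lemma 5. Put $\eta'=1-H'(1)$, so that $\eta'=1$ in part 1 and $0\le\eta'\le\varepsilon$ in part 2. Define
$$Y=M\cdot H(y/M)=M\cdot f(y^2/M^2),\qquad R=J(\nu Y).$$
The function $y^2/M^2$ is rational of degree at most $8$. So $R$ is real rational of degree at most $16\deg f+6$.

**The function $R$ omits the cross.** Note that $\arctan2<3\pi/8$. By Lemmas 4 and 5, for $s\in Q$ the argument of $Y(s)$ lies between those of $M(s)$ and $y(s)$. Thus $Y(Q)\subset Q$.

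On $(0,\infty)$, $Y$ is positive, and $Y'\ge0$ because $\Im Y>0$ just above the axis. Hence $Y$ increases strictly from $Y(0)=b$ to $Y(\infty)=1/b$. With conjugation symmetry, this gives $Y(\mathbb H)\subset\mathbb H_b$.

Therefore $\phi=y^{-1}\circ Y$ maps $\mathbb H$ into itself and is an increasing bijection of $(0,\infty)$. The function $R=\Psi\circ\phi$ omits $K_\times$ on $\mathbb H$. There are unique positive $s_0<s_1$ with $\phi(s_i)=\sigma_i$, that is, with $\nu Y(s_0)=p_0$ and $\nu Y(s_1)=1$. They satisfy $R(s_0)=0$ and $R(s_1)=\infty$.

**The time constant.** As $s\to0$,
$$y-b\sim\frac{1-b^4}{2b}s^2,\qquad M-b\sim\frac{1-b^2}{b}s^2,$$
so $(M-b)/(y-b)\to2/(1+b^2)$. The identities $y(1/s)=1/y(s)$ and $M(1/s)=1/M(s)$ show that $(b^{-1}-M)/(b^{-1}-y)$ has the same limit as $s\to\infty$.

At both ends, expanding $H$ at $1$ gives $Y=(1-\eta')y+\eta'M+O((y-M)^2)$. Put
$$\Gamma=1-\eta'+\frac{2\eta'}{1+b^2}\le1+\eta' .$$
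Then $(Y-b)/(y-b)\to\Gamma$ at $0$, and $(b^{-1}-Y)/(b^{-1}-y)\to\Gamma$ at $\infty$. Consequently
$$\frac{\phi(s)^2}{s^2}=\frac{Y^2-b^2}{y^2-b^2}\cdot\frac{1-b^2y^2}{1-b^2Y^2}$$
tends to $\Gamma$ at $0$ and to $1/\Gamma$ at $\infty$.

By (7), $\phi(s)/s$ is nonincreasing, so it stays in $[\Gamma^{-1/2},\Gamma^{1/2}]$. Thus
$$\frac{s_1}{s_0}=\frac{\sigma_1}{\sigma_0}\cdot\frac{\phi(s_0)/s_0}{\phi(s_1)/s_1}\le\Gamma\,T^\star .$$
Lemma 2 now gives both parts of the theorem. ∎

### B.2 Proof of Theorem 3

Let $u(z)=\psi(z)-a$. By Lemma 3, $u^2=4c^2\nu^2y^2/(\nu^2y^2-1)^2$ is a rational function of $z$. It has a simple zero at the point $\zeta$ of the unit circle that corresponds to $s=ib$. In particular, $u$ is not rational.

**Part 1.** We use Newman's (1964) theorem: for $n>4$, every real rational function of degree at most $n$ differs from $|t|$ by at least $\frac12e^{-9\sqrt n}$ somewhere on $[-1,1]$.

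Constants $C$ below depend only on the cross. Suppose a $k$-step method has $T=(1+\varepsilon)T^\star$. By Lemma 1, $\varepsilon\ge0$. It suffices to bound from below every sufficiently small $\varepsilon>0$ for which $T\le(1+\varepsilon)T^\star$. Let $\rho$ be the rate corresponding to $(1+\varepsilon)T^\star$, and take $\omega$ from (9).

By the Schwarz lemma, $W(z)=1-\omega(z)/z$ has nonnegative real part. Also $0<W(\rho)=1-\rho^\star/\rho\le C\varepsilon$. The Schwarz–Pick lemma gives
$$|W(z)|\le W(\rho)\,\frac{1+\rho}{1-\rho}\,\frac{1+|z|}{1-|z|},\qquad\text{hence}\qquad|\omega(z)-z|\le\frac{C\varepsilon}{1-|z|}. \tag{10}$$

Because the zero of $u^2$ at $\zeta$ is simple, there are $x_1\in(0,\frac14)$ and a function $V$, holomorphic and zero-free near the disc $|x|\le2x_1$, such that
$$u(\zeta(1-x))=\sqrt x/V(x)\qquad\text{for }|x|\le2x_1,\ |1-x|<1 .$$

For $x\in[0,x_1]$ put $z(x)=\zeta(1-x-\sqrt\varepsilon)$, and write $\omega(z(x))=\zeta(1-x')$. Then $\Re x'>0$, and (10) gives $|x'-x|\le C\sqrt\varepsilon$. So $|x'|\le2x_1$ for small $\varepsilon$, and $|\sqrt{x'}-\sqrt x|\le|x'-x|^{1/2}$. By (9),
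$$\Big|V(x)\big(\mathcal R(z(x)/\rho)-a\big)-\sqrt x\Big|\le C\varepsilon^{1/4}\qquad(0\le x\le x_1).$$

Replace $V$ by its Taylor polynomial of degree $k$. This adds an error of at most $C2^{-k}$ and produces a rational function of $x$ of degree at most $2k$. Its real part on the real axis is a real rational function of degree at most $4k$. Substituting $x=x_1t^2$ and dividing by $\sqrt{x_1}$ gives an approximation to $|t|$ of degree at most $8k$. Newman's theorem yields
$$C\big(\varepsilon^{1/4}+2^{-k}\big)\ge\tfrac12e^{-9\sqrt{8k}}.$$

Since $36\sqrt8<102$, this gives $\varepsilon\ge c_\times e^{-102\sqrt k}$ for all $k$ at least some $k_0$. A method with fewer steps is also a $k_0$-step method, so the remaining $k$ are covered by decreasing $c_\times$.

**Part 2.** On a centred cross MEG attains $\rho^\star$ by Theorem 1. Conversely, suppose a stationary method attains $\rho^\star$, and put $\theta=(\rho^\star)^N$. By Lemma 1,
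$$\operatorname{rad}\big(z^NG(\psi(z))\big)=\theta\qquad(0<|z|<1).$$

The eigenvalues of $G(\lambda)$ are algebraic functions of $\lambda$. So there is a small disc on which all eigenvalues of $z^NG(\psi(z))$ are holomorphic in $z$. One of them has modulus $\theta$ at the centre. By the maximum modulus principle it is a constant $\kappa$, with $|\kappa|=\theta$. The identity theorem gives
$$\det\big(\kappa I-z^NG(a+u(z))\big)=0\qquad(0<|z|<1).$$

Since $u^2$ is rational, separating even and odd powers of $u$ writes this determinant as $D_0(z)+u(z)D_1(z)$ with $D_0,D_1$ rational. Since $u$ is not rational, $D_0=D_1=0$. The identity therefore also holds with $-u$ in place of $u$, and so
$$\operatorname{rad}G(2a-\psi(z))\ge\theta|z|^{-N}>\theta .$$

But $\operatorname{rad}G\le\theta$ on $K_\times$. Thus the involution $\lambda\mapsto2a-\lambda$ maps the complement of $K_\times$ into itself. The cross is then symmetric about $a$, which means $a=(\mu+L)/2$. ∎

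### B.3 Proof of Theorem 4

**Part 1.** All constants in this part are absolute. A connected symmetric set meets the real axis, so choose $\lambda_0\in K\cap\mathbb R$. Let $\kappa$ be the residue of $\psi$ at $0$, which is real. Then $F=\kappa/(\psi-\lambda_0)$ is holomorphic and injective on $\mathbb D$, real on $(-1,1)$, and satisfies $F(0)=0$, $F'(0)=1$. Set
$$\eta=\frac\varepsilon{10},\qquad\delta=\frac\eta{2T^\star},\qquad\Lambda=\log\frac1\delta,\qquad\vartheta=\frac\eta\Lambda,\qquad d_0=\frac{\vartheta\delta}{16}.$$
Since $\vartheta\ge\delta^2$, we have $\log(1/d_0)=O(\Lambda)$.

*Step 1: creating a margin.* Define
$$f(\xi)=F\Big(\frac{1-\xi^{1-\vartheta}}{1+\xi^{1-\vartheta}}\Big),\qquad V=\Big\{\xi:\ \frac\delta2\le|\xi|\le\frac2\delta,\ |\arg\xi|\le\frac\pi2+\vartheta\Big\}.$$
For $\xi\in V$ put $s=\xi^{1-\vartheta}$ and $z=(1-s)/(1+s)$. Then $|\arg s|\le\pi/2-\vartheta/2$, and
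$$1-|z|\ge\frac{2\Re s}{|1+s|^2}\ge\tfrac12\cos(\arg s)\min(|s|,|s|^{-1})\ge d_0 .$$
So $f$ is holomorphic near $V$. Koebe's estimates, together with $s\,dz/ds=-(1-z^2)/2$, give three facts.

- (a) $|f|\le d_0^{-2}$ on $V$.
- (b) For $\xi\in V$, the open disc of radius $d_0^2/16$ about $f(\xi)$ lies in $F(\mathbb D)$.
- (c) $\xi f'(\xi)\le-d_0^2/16$ for positive $\xi\in V$.

*Step 2: rational approximation.* We use Runge's construction and count the poles. Let $\Delta$ be the closed disc with diameter $[\delta,1/\delta]$. It lies in $\{\delta\le|\xi|\le1/\delta,\ |\arg\xi|\le\pi/2\}$. Hence every $t\in\partial V$ is at distance at least $\vartheta|t|/2$ from $\Delta$.

Since $\int_{\partial V}|dt|/|t|=O(\Lambda)$, we can cut $\partial V$ into $O(\Lambda/\vartheta)$ arcs such that the $j$-th arc contains a point $t_j$ and has length at most $\vartheta|t_j|/4$. For $t$ on this arc and $\xi\in\Delta$,
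$$\frac1{t-\xi}=-\sum_{l\ge0}\frac{(t-t_j)^l}{(\xi-t_j)^{l+1}},\qquad\Big|\frac{t-t_j}{\xi-t_j}\Big|\le\frac12 .$$

Insert the first $n$ terms into Cauchy's formula for $f$ on $\partial V$. The result is a rational function $\tilde f$ of degree $O(n\Lambda/\vartheta)$, with poles only at the points $t_j$. By (a),
$$\max_\Delta|\tilde f-f|=O\big(2^{-n}d_0^{-2}\Lambda/\vartheta\big).$$
Some $n=O(\Lambda)$ makes this at most $d_0^3$. Averaging $\tilde f(\xi)$ with $\overline{\tilde f(\bar\xi)}$ keeps the error bound and makes $\tilde f$ real. Its degree is $O(\Lambda^2/\vartheta)=O(\Lambda^3/\varepsilon)$.

Since $d_0^3<d_0^2/16$, (b) gives $\tilde f(\Delta)\subset F(\mathbb D)$. The map $\xi(s)=(s+\delta)/(1+\delta s)$ sends $\mathbb H$ onto the interior of $\Delta$. Therefore
$$R(s)=\lambda_0+\kappa/\tilde f(\xi(s))$$
maps $\mathbb H$ into $\Omega$ and has the same degree as $\tilde f$.

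*Step 3: the time constant.* We have $f(1)=0$ and $f(\xi^*)=F(\rho^\star)>0$, where
$$\xi^*=(T^\star)^{-1/(1-\vartheta)}\ge e^{-2\eta}/T^\star.$$
By (c), $f$ drops by at least $\eta d_0^2/16>d_0^3$ over an interval of logarithmic length $\eta$. Hence
$$\tilde f(e^{-3\eta}/T^\star)>F(\rho^\star)>0>\tilde f(e^\eta).$$

By the intermediate value theorem, there are $\xi_0<\xi_1$ in $[e^{-3\eta}/T^\star,e^\eta]\subset(\delta,1/\delta)$ with $\tilde f(\xi_0)=F(\rho^\star)$ and $\tilde f(\xi_1)=0$. The points $s_i=(\xi_i-\delta)/(1-\delta\xi_i)$ satisfy $R(s_0)=0$ and $R(s_1)=\infty$. Since $\delta\xi_1\le\eta$ and $\delta/\xi_0\le\eta$,
$$\frac{s_1}{s_0}\le\frac{\xi_1/\xi_0}{(1-\delta\xi_1)(1-\delta/\xi_0)}\le\frac{e^{4\eta}}{(1-\eta)^2}T^\star\le e^{7\eta}T^\star\le(1+\varepsilon)T^\star .$$
Lemma 2 completes the proof, because $\Lambda=O(\log(T^\star/\varepsilon))$.

**Part 2.** The map $\lambda\mapsto(\mu-\lambda)/(L-\lambda)$ sends $\Omega$ onto the sector $|\arg|<3\pi/4$, with $\infty\mapsto1$ and $0\mapsto\mu/L$. Its power $2/3$ maps $\Omega$ conformally onto $\mathbb H$. Thus $T^\star=(L/\mu)^{2/3}$, as in the lens computation of Vasin and Gasnikov (2026).

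Given a $k$-step method with time constant $T$, take $R,s_0,s_1$ from Lemma 2 and put $X=(\mu-R)/(L-R)$. This real rational function has degree at most $k$ and maps $\mathbb H$ into the sector. Applying (7) to $X^{2/3}$ gives
$$B(s):=sX'(s)/X(s)\le\tfrac32\qquad(s>0).$$
In particular, $B(s)\le1+\operatorname{dist}(B(s),\mathbb Z)$.

Now $B(s)=\sum_j\pm s/(s-\xi_j)$, summed with multiplicity over the at most $2k$ finite zeros and poles of $X$. All of them satisfy $\Re\xi_j\le0$, so $|s-\xi_j|\ge\max(s,|\xi_j|)$.

It follows that $s/(s-\xi_j)$ is within $s/|\xi_j|$ of $0$ when $s\le|\xi_j|$, and within $|\xi_j|/s$ of $1$ when $s>|\xi_j|$. For each $j$, this error has integral at most $2$ against $ds/s$ over $(0,\infty)$. Therefore
$$\log\frac L\mu=\int_{s_0}^{s_1}B(s)\frac{ds}s\le\log T+4k .$$
This proves $T\ge e^{-4k}L/\mu$. The last claim follows from $L/\mu=(T^\star)^{3/2}$. ∎

## C Missing Proofs in Section 5

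### C.1 Proof of Proposition 2

Let $\theta=\max_{K_\times}\operatorname{rad}G$, which is positive by Lemma 1. We may assume $\theta<1$, and then $\rho\ge\theta$. By (8), $|m|\le\theta^2$, and on the cross
$$\Re(hq_\gamma)\ge(1-\theta)(1-m/\theta)>0,\qquad|\Im(hq_\gamma)|\le\theta-m/\theta\le1-m/\theta .$$

Write $hq_\gamma(\lambda)=\lambda f(\lambda)$ with $f(\lambda)=h(1-\gamma\lambda)$. The affine function $f$ is positive at $\mu$ and $L$. Since $\mu<2a<L$,
$$\Im\big(hq_\gamma(a+ic)\big)=c\,f(2a)\ge c\,\frac{L-2a}{L-\mu}\,f(\mu).$$
Combining these inequalities gives
$$\mu f(\mu)\ge(1-\theta)\,c\,\frac{L-2a}{L-\mu}\,f(\mu).$$
Dividing by $f(\mu)$ proves the claim. ∎

## D Missing Proofs in Section 6

### D.1 Proof of Corollary 1

We may assume $\rho+\eta<1$. For $t\ge k-1$, (4) iterates a continuously differentiable map of $(w_t,\dots,w_{t-k+1})$. Its Jacobian at $(w^\star,\dots,w^\star)$ is $G(A)$ with $A=\nabla v(w^\star)$.

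Triangularizing $A$ shows that $\operatorname{rad}G(A)\le\rho$. Choose a norm in which $\|G(A)\|\le\rho+\eta/2$. On a small ball in this norm, the map contracts the distance to the fixed point by the factor $\rho+\eta$.

The first $k-1$ iterates are locally Lipschitz functions of $w_0$ that fix $w^\star$. So for $w_0$ close to $w^\star$, the state enters this ball at distance $O(\|w_0-w^\star\|)$ from its centre. ∎
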